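\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand\cC{\mathcal C}
\newcommand\cK{\mathcal K}
\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\DeclareMathOperator{\Min}{Min}
\DeclareMathOperator{\GHe}{GHe}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}

\title{Converse Density Theorems for\\ Henig Global Proper Efficient Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

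\begin{abstract}
For a closed ordering cone with a bounded base, the Henig global proper efficient points of a weakly compact set are known to be dense in the efficient set. We determine how far this conclusion can be improved when the space is an infinite-dimensional separable Banach space and the efficient set is compact. The cones fall into three types. For each cone, the efficient set can be any nonempty compact metric space, up to homeomorphism. The sets of proper points that occur are exactly its dense $F_\sigma$ subsets for the first type, its dense $F_{\sigma\delta}$ subsets for the second, and its dense coanalytic subsets for the third. The examples are norm compact and in general nonconvex. In particular, an arc of efficient points may contain only countably many proper ones, and we show that this already happens in the plane. Every Bishop--Phelps cone with nonempty interior in an infinite-dimensional separable reflexive space is of the third type. For these cones the proper points need not form a Borel set, and no continuous family of scalar problems with a Polish parameter space yields exactly the proper points of every compact set.
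\end{abstract}

\noindent\textbf{AMS classification:} 90C29; 46N10; 54H05; 46B20.

\section{Introduction}

Notions of proper efficiency discard the efficient points at which the trade-offs between criteria degenerate. Henig \cite{Henig} calls a point proper if it remains efficient for a convex cone whose interior contains all nonzero vectors of the ordering cone. Such notions are usually justified by a density theorem, which says that little has been discarded. The model is the theorem of Arrow, Barankin and Blackwell \cite{ABB}, extended to weakly compact convex sets in \cite{Jahn,Petschke}. Nonconvex sets were treated in \cite{BZ,GTZ,KM}. More recently, Garc\'ia-Casta\~no and Melguizo-Padial \cite[Theorem 4.11]{GM} proved that the Henig global proper efficient points of a weakly compact set are dense in its efficient set, provided that the ordering cone is closed and strictly separated from the boundaries of its conic neighbourhoods. In the negative direction, Daniilidis, De Bernardi and Miglierina \cite{DDM} showed that density can fail when the cone has no bounded base.

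These works concern the hypotheses of the density theorem. Here we ask how far its conclusion can be improved. One might hope that the proper points are residual in the efficient set, or uncountable whenever that set is, or at least a Borel set. All three statements fail under the hypotheses of \cite{GM}, and we obtain an exact answer for compact efficient sets. Fix an infinite-dimensional separable Banach space and a closed convex cone with a bounded base. Let $M$ be a nonempty compact metric space and $P\subset M$. Theorem \ref{thm:main} states that $(M,P)$ is homeomorphic to the pair formed by the efficient points and the proper points of some weakly compact set if and only if $P$ is dense in $M$ and
\begin{itemize}
\item $P$ is an $F_\sigma$ set, if the cone has a compact base;
\item $P$ is an $F_{\sigma\delta}$ set, if the cone has no compact base and the strictly positive functionals of norm at most one form a weak$^*$ $G_\delta$ subset of the dual ball;
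\item $P$ is coanalytic, in the remaining case.
\end{itemize}
All three cases occur under the separation hypothesis of \cite{GM}. The third contains the second-order cone of $\ell_2$, and it has a consequence for scalarization. Descriptions of proper points by sublinear scalar problems are known under additional separation assumptions \cite{GMP,GKST}. In our setting, a continuous family of scalar problems with a Polish parameter space can describe the proper points of all sets exactly when the cone falls under one of the first two cases. Related descriptive questions have been studied for extreme and exposed points of convex sets \cite{CCK,JR}. We are not aware of earlier results of this kind for proper efficiency.

Section \ref{sec:notation} fixes the terminology. In Section \ref{sec:types} we define the three types of cones and construct a continuous choice of separating functionals that detects properness (Theorem \ref{thm:selection}). This gives the restrictions on the set of proper points. In Section \ref{sec:converse} we embed compact metric spaces with prescribed limiting directions and controlled chords (Proposition \ref{prop:embedding}), and we deduce Theorem \ref{thm:main} and its corollaries. Theorem \ref{thm:plane} is a version for two criteria.

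\section{Notation and preliminaries}\label{sec:notation}

The letter $X$ always denotes a real separable Banach space, with dual $X^*$, closed unit ball $B_X$ and unit sphere $S_X$. Topological terms in $X$ refer to the norm unless we say otherwise. Distances are denoted by $d$. We put $\cone(A):=\{\lambda a\colon\lambda\ge0,\ a\in A\}$ and write $\overline{\cone}(A)$ for its closure. A function is superlinear if it is concave and positively homogeneous.

The ordering cone $\cC\ne\{0\}$ is always a \emph{closed convex cone with a bounded base}. We write $\cC^*$ for the set of functionals in $X^*$ that are nonnegative on $\cC$, and $\cC^\#$ for the set of those that are positive on $\cC\setminus\{0\}$. Let $\mu(g):=\inf_{\cC\cap S_X}g$. Having a bounded base amounts to the existence of $f_0\in S_{X^*}$ with $\mu(f_0)>0$. We fix such an $f_0$ and the closed bounded base $B:=\{x\in\cC\colon f_0(x)=1\}$.

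A point $x\in A\subset X$ is efficient, written $x\in\Min(A,\cC)$, if $(x-A)\cap\cC=\{0\}$. It is a Henig global proper efficient point, or proper for short, written $x\in\GHe(A,\cC)$, if $(x-A)\cap\cK=\{0\}$ for some convex cone $\cK\ne X$ with $\cC\setminus\{0\}\subset\inte\cK$.

For $0<\epsilon<1$ let $\cC_\epsilon:=\cone\{x\colon d(x,\cC\cap S_X)\le\epsilon\}$. The separation hypothesis of \cite{GM} is
\begin{equation}\tag{S}
d\Big(\operatorname{co}(\cC\cap S_X),\ \operatorname{co}\big((\operatorname{bd}\cC_\epsilon\cap S_X)\cup\{0\}\big)\Big)>0\quad\text{for every }0<\epsilon<1.
\end{equation}
A convex cone satisfying (S) has a bounded base \cite[Proposition 3.5]{GM}. A Bishop--Phelps cone is a cone $\{x\colon f(x)\ge\alpha\|x\|\}$ with $f\in X^*$ and $0<\alpha<\|f\|$. It is closed and convex, and it has a bounded base and nonempty interior.

\begin{fact}\label{fact:BP}
Every Bishop--Phelps cone satisfies \textup{(S)}.
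\end{fact}
\begin{proof}
Choose $e$ with $f(e)-\alpha\|e\|=1$, and let $0<\tau<\min\{\alpha,\epsilon/(2\|e\|)\}$. If $x\in S_X$ and $f(x)>\alpha-\tau$, then $x+\tau e\in\cC\setminus\{0\}$, so $d(x,\cC\cap S_X)\le2\tau\|e\|<\epsilon$. Hence $\cC_\epsilon$ contains the open set $\{f>(\alpha-\tau)\|\cdot\|\}$. Thus $f\le\alpha-\tau$ on the second convex hull in (S), while $f\ge\alpha$ on the first.
\end{proof}

We use two classical results on Banach spaces. By the Bishop--Phelps theorem \cite{BP}, the functionals that attain their minimum on a given nonempty closed bounded convex set are norm dense in $X^*$. By Mazur's lemma, for each finite-dimensional subspace $E\subset X$ and $0<\eta<1$ there is a subspace $Y$ of finite codimension such that
\begin{equation}\label{eq:mazur}
\|e\|\le(1+\eta)\|e+y\|,\quad\text{and hence}\quad\|y\|\le3\|e+y\|,\qquad e\in E,\ y\in Y.
\end{equation}
One takes for $Y$ the common kernel of norming functionals for a fine finite net of $E\cap S_X$.

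For the following facts see \cite{Kechris}. A Polish space is a separable completely metrizable space. Its $G_\delta$ subsets are Polish, and so is the space of its nonempty compact subsets with the topology of the Hausdorff metric. An $F_{\sigma\delta}$ set is a countable intersection of $F_\sigma$ sets. A subset of a Polish space is analytic if it is empty or a continuous image of $\N^\N$, and coanalytic if its complement is analytic. Projections of Borel subsets of products of Polish spaces are analytic. A set that is both analytic and coanalytic is Borel, and $[0,1]$ has coanalytic subsets that are not Borel.

\section{Strictly positive functionals and types of cones}\label{sec:types}

The aim of this section is to relate $\GHe(A,\cC)$ to the weak$^*$ topology of $\cC^\#$. We start with two elementary tests for properness.

\begin{lemma}\label{lem:tests}
Let $x\in A\subset X$. The following statements hold.
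\begin{itemize}
\item[(i)] If a continuous superlinear function $p\colon X\to\R$ is positive on $B$ and nonpositive on $x-A$, then $x\in\GHe(A,\cC)$.
\item[(ii)] If $x\in\GHe(A,\cC)$, then $d(b+\cC,\cone(x-A))>0$ for every $b\in B$. In particular, $B\cap\overline{\cone}(x-A)=\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Take $\cK:=\{p>0\}\cup\{0\}$.

(ii) Let $\cK$ be as in the definition, and let $r>0$ satisfy $b+rB_X\subset\inte\cK$. Then $b+\cC+rB_X\subset\inte\cK\subset\cK\setminus\{0\}$, and the last set misses $\cone(x-A)$.
\end{proof}

The next proposition is not new. Its density assertion follows from the work of Borwein and Zhuang \cite{BZ}, and under (S) it is \cite[Theorem 4.11]{GM}. We include a short proof.

\begin{proposition}\label{prop:density}
If $A\subset X$ is weakly compact, then $\Min(A,\cC)$ is a $G_\delta$ subset of $X$, and $\GHe(A,\cC)$ is dense in it.
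\end{proposition}
\begin{proof}
The nonefficient points of $A$ are those that lie in $A+\{c\in\cC\colon f_0(c)\ge1/k\}$ for some $k\in\N$. Each of these sums is weakly closed, which gives the first assertion.

For the second, we may translate $A$ and approximate the efficient point $0$. The function $p_n(v):=f_0(v)-n\,d(v,\cC)$ is continuous and superlinear, hence weakly upper semicontinuous. Let $a_n$ maximize $p_n(-a)$ over $a\in A$. Then $p_n(a_n-a)\le p_n(-a)-p_n(-a_n)\le0$ for $a\in A$, so $a_n$ is proper. As $p_n(-a_n)\ge0$ and $A$ is bounded, there are $c_n\in\cC$ with $\|a_n+c_n\|\to0$. Every weak cluster point of $(a_n)$ therefore lies in $A\cap(-\cC)=\{0\}$, so $a_n\to0$ weakly. Hence $\mu(f_0)\|c_n\|\le f_0(c_n)\to0$, and $\|a_n\|\to0$.
\end{proof}

We give $\Gamma:=\cC^*\cap B_{X^*}$ the weak$^*$ topology and put
\[
\Gamma^\#:=\Gamma\cap\cC^\#,\qquad\Gamma^0:=\Gamma\setminus\Gamma^\#=\{g\in\Gamma\colon g(b)=0\text{ for some }b\in B\}.
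\]
Fix a dense sequence $(x_k)$ in $B_X$. The compact space $\Gamma$ is metrized by the inner product norm $|g|_w:=(\sum_k2^{-k}g(x_k)^2)^{1/2}$. The map $(g,x)\mapsto g(x)$ is continuous on $\Gamma\times X$.

\begin{definition}
The cone $\cC$ is of \emph{type I} if $B$ is compact. It is of \emph{type II} if $B$ is not compact and $\Gamma^\#$ is a $G_\delta$ subset of $\Gamma$. It is of \emph{type III} if $\Gamma^\#$ is not a $G_\delta$ subset of $\Gamma$. A subset of a Polish space is \emph{$\cC$-admissible} if it is $F_\sigma$, $F_{\sigma\delta}$ or coanalytic, according as $\cC$ is of type I, II or III.
\end{definition}

If $B$ is compact, then so is $\Gamma^0$. Thus each cone has exactly one type. By Fact \ref{fact:BP}, the next example shows that each type is compatible with (S).

\begin{example}\label{ex:types}
The following statements hold.
\begin{itemize}
\item[(i)] A ray in $\ell_2$ is of type I and satisfies (S).
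\item[(ii)] The positive cone of $\ell_1$ and the Bishop--Phelps cone $\{x\in\ell_1\colon2x_1\ge\|x\|_1\}$ are of type II.
\item[(iii)] If $X$ is reflexive and infinite-dimensional and $\inte\cC\ne\emptyset$, then $\cC$ is of type III.
\end{itemize}
\end{example}
\begin{proof}
(i) If $\cC=\R_+e$ with $\|e\|=1$, then $\langle e,\cdot\rangle=\sqrt{1-\epsilon^2}$ on $\operatorname{bd}\cC_\epsilon\cap S_X$.

(ii) The elements of these cones are the sums of convergent series with nonnegative coefficients in the vectors $e_k$ ($k\ge1$) and $e_1\pm e_k$ ($k\ge2$), respectively. In both cases $B$ is not compact, and $\Gamma^\#$ is defined in $\Gamma$ by positivity at countably many vectors.

(iii) We use a category argument in the spirit of \cite{LP}. Choose $e$ with $e+B_X\subset\cC$. Then $L:=\{g\in\cC^*\colon g(e)=1\}$ is a compact subset of $\Gamma$. Convex combinations with $f_0/f_0(e)$ show that $L\cap\Gamma^\#$ is dense in $L$. Since $B$ is weakly compact, $L\cap\Gamma^\#$ is the union of the closed sets $L_k:=\{g\in L\colon\inf_Bg\ge1/k\}$.

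Let $g\in L_k$ and let $S\subset X$ be finite. Take $h\in X^*\setminus\{0\}$ vanishing on $S\cup\{e\}$, and the largest $\tau$ with $g+\tau h\in L$. As $B$ is bounded, maximality gives $g+\tau h\notin L_k$. This functional agrees with $g$ on $S$, so $L_k$ is nowhere dense in $L$. By Baire's theorem, the dense meagre set $L\cap\Gamma^\#$ is not a $G_\delta$ subset of $L$.
\end{proof}

The definition of a proper point quantifies over all dilating cones. The next theorem removes this quantifier. The device of averaging a dense sequence of continuous selections comes from Michael \cite{Michael}.

\begin{theorem}\label{thm:selection}
There is a continuous map $\gamma\colon X\setminus\cC\to\Gamma$ with $\gamma(v)(v)\le0$ for all $v\notin\cC$ and with the following property. For every $A\subset X$, a point $x\in\Min(A,\cC)$ is proper if and only if the weak$^*$ closure $G(x)$ of $\{\gamma(x-a)\colon a\in A\setminus\{x\}\}$ is contained in $\Gamma^\#$.
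\end{theorem}
\begin{proof}
For $v\notin\cC$, the set $\Gamma_v:=\{g\in\Gamma\colon g(v)\le0\}$ is nonempty, compact and convex. Let $(q_j)_{j\ge1}$ be dense in $\Gamma$, let $\gamma_j(v)$ be the unique point of $\Gamma_v$ nearest to $q_j$ for $|\cdot|_w$, and put
\[
\gamma(v):=\sum_{j\ge1}2^{-j}\gamma_j(v)\in\Gamma_v.
\]
To prove continuity, let $v_n\to v$ in $X\setminus\cC$, and choose $h\in\Gamma$ with $h(v)<0$. If $g\in\Gamma_v$ and $0<\tau<1$, then $(1-\tau)g+\tau h\in\Gamma_{v_n}$ for large $n$. So every cluster point $g'$ of $(\gamma_j(v_n))_n$ satisfies $|g'-q_j|_w\le|g-q_j|_w$ for all $g\in\Gamma_v$. Since $g'\in\Gamma_v$, we get $g'=\gamma_j(v)$. Thus each $\gamma_j$ is continuous, and so is $\gamma$.

If $G(x)\subset\Gamma^\#$, then Lemma \ref{lem:tests}(i) applies to $p(v):=\min\{g(v)\colon g\in G(x)\cup\{f_0\}\}$.

Conversely, let $x$ be proper and $b\in B$, and put $r:=d(b+\cC,\cone(x-A))>0$. Choose $\eta>0$ such that $|g(b)-g'(b)|\le r/2$ whenever $g,g'\in\Gamma$ and $|g-g'|_w\le2\eta$. Choose $J$ such that $q_1,\dots,q_J$ is an $\eta$-net of $\Gamma$. Let $v=x-a$ with $a\in A\setminus\{x\}$. The distance from $b$ to the convex cone $\R_+v-\cC$ is at least $r$, so the Hahn--Banach theorem gives $g\in\Gamma_v$ with $g(b)\ge r$. If $j\le J$ and $|q_j-g|_w\le\eta$, then $|\gamma_j(v)-g|_w\le2\eta$, so $\gamma_j(v)(b)\ge r/2$. Consequently $\gamma(v)(b)\ge2^{-J-1}r$. This bound does not depend on $a$, so every element of $G(x)$ is positive at $b$.
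\end{proof}

\begin{corollary}\label{cor:upper}
If $A\subset X$ is weakly compact, then $\GHe(A,\cC)$ is a $\cC$-admissible subset of the Polish space $\Min(A,\cC)$.
\end{corollary}
\begin{proof}
Write $M:=\Min(A,\cC)$. For a nonempty compact set $L\subset\Gamma$ we have
\[
\{x\in M\colon G(x)\cap L=\emptyset\}=\bigcup_{m\ge1}\bigcap_{a\in A}\Big\{x\in M\colon x=a\ \text{ or }\ \min_{g\in L}|\gamma(x-a)-g|_w\ge\tfrac1m\Big\},
\]
which is an $F_\sigma$ subset of $M$. The set $\Gamma^0$ is compact for type I and $\sigma$-compact for type II, so Theorem \ref{thm:selection} settles these cases. For any type, the same theorem shows that $M\setminus\GHe(A,\cC)$ is the projection of the $G_\delta$ set
\[
\bigcap_{m\ge1}\bigcup_{a\in A}\{(x,b)\in M\times B\colon x\ne a,\ \gamma(x-a)(b)<1/m\}.
\]
It is therefore analytic.
\end{proof}

The last result of this section goes in the opposite direction. It encodes any admissible set by support pairs of the cone, that is, by points of
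\[
Z:=\{(g,b)\in\Gamma\times B\colon g\ne0,\ g(b)=0\}.
\]
For type III we adapt the proof of the Hurewicz-type theorem of Kechris, Louveau and Woodin \cite{KLW}.

\begin{lemma}\label{lem:code}
Let $\dim X\ge2$, and let $P$ be a $\cC$-admissible subset of a compact metric space $M$. There are open sets $U_n\subset M$ and pairs $(g_n,b_n)\in Z$, $n\ge1$, such that the sets $J(t):=\{n\ge1\colon t\in U_n\}$ have the following properties.
\begin{itemize}
\item[(i)] If $t\in P$, then every limit of a convergent subsequence of $(g_n)_{n\in J(t)}$ belongs to $\Gamma^\#$. This condition is void when $J(t)$ is finite.
\item[(ii)] If $t\notin P$, then $J(t)$ is infinite and $(b_n)_{n\in J(t)}$ has a norm convergent subsequence.
\end{itemize}
\end{lemma}
\begin{proof}
Any countably infinite index set may be used in place of $\N$.

\emph{Type I.} Take $h\in X^*\setminus\R f_0$. The functional $h-(\min_Bh)f_0$, once normalized, gives a pair $(g,b)\in Z$. Write $P$ as an increasing union of closed sets $P_n$, and put $U_n:=M\setminus P_n$ and $(g_n,b_n):=(g,b)$. Then $J(t)$ is finite exactly when $t\in P$.

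\emph{Type II.} The set $B$ is bounded but not totally bounded. Hence there is $r>0$ with $\sup_{b\in B}d(b,E)>r$ for every finite-dimensional subspace $E$. So there are $h_k\in B_{X^*}$ that vanish at $x_1,\dots,x_k$ and satisfy $\inf_Bh_k<-r$. By the Bishop--Phelps theorem, after a perturbation of norm at most $1/k$ we may assume that $h_k$ attains its minimum $-m_k<-r$ on $B$ at a point $b'_k$. The sequence $(h_k)$ is still bounded and weak$^*$ null, and $h_k+m_kf_0\in\cC^*$ vanishes at $b'_k$. Passing to a subsequence and multiplying by a positive constant, we obtain pairs $(g'_k,b'_k)\in Z$ such that $g'_k$ converges to a positive multiple of $f_0$.

Write $P=\bigcap_k\bigcup_lP_{k,l}$, with $P_{k,l}$ closed and increasing in $l$. To the index $(k,l)$ assign the open set $M\setminus P_{k,l}$ and the pair $(g'_k,b'_k)$. If $t\in P$, then each $k$ occurs finitely often in $J(t)$, which gives (i). If $t\notin P$, then some $k$ occurs infinitely often, which gives (ii).

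\emph{Type III.} Let $\pi(g,b):=g$. Call $V\subset Z$ small if $\pi(V)$ is contained in a $\sigma$-compact subset of $\Gamma^0$. The set $Z$ is not small, since $\Gamma^0=\pi(Z)\cup\{0\}$ is not $\sigma$-compact. By the Lindel\"of property, the union of all small open subsets of $Z$ is small. Its complement $Z'$ is therefore nonempty, and no nonempty relatively open set $V\subset Z'$ is small. In particular, the compact set $\overline{\pi(V)}$ meets $\Gamma^\#$ for every such $V$.

Let $\sigma$ range over the finite sequences of positive integers. We write $|\sigma|$ for the length of $\sigma$ and $\sigma i$ for $\sigma$ followed by $i$. Starting from $V_\emptyset:=Z'$, choose recursively points $h_\sigma\in\overline{\pi(V_\sigma)}\cap\Gamma^\#$ and nonempty relatively open sets
\[
V_{\sigma i}\subset\{(g,b)\in V_\sigma\colon|g-h_\sigma|_w<1/i\}
\]
whose projections to $B$ have diameter at most $2^{-|\sigma|}$. Pick $(g_\sigma,b_\sigma)\in V_\sigma$.

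If $P=M$, let all $U_\sigma$ be empty. Otherwise, write $M\setminus P=\xi(\N^\N)$ with $\xi$ continuous. Let $[\sigma]$ be the set of infinite extensions of $\sigma$, and put
\[
U_\sigma:=\{t\in M\colon d(t,\xi([\sigma]))<2^{-|\sigma|}\}.
\]
Each $J(t)$ is closed under initial segments. By the continuity of $\xi$, it contains all initial segments of $\beta\in\N^\N$ if and only if $t=\xi(\beta)$. Along these segments the points $b_\sigma$ form a Cauchy sequence, which proves (ii).

Now let $t\in P$, and suppose that $g_{\sigma_k}\to g$ with distinct $\sigma_k\in J(t)$. Consider the finite sequences that are initial segments of infinitely many $\sigma_k$. They form a nonempty subtree of $J(t)$. It has no infinite branch, so it has a maximal element $\sigma$. Along a subsequence, $\sigma_k$ then extends $\sigma i_k$ with $i_k\to\infty$. Hence $g=h_\sigma\in\Gamma^\#$.
\end{proof}

\section{Converse density results}\label{sec:converse}

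We now show that, for compact efficient sets in infinite dimensions, Proposition \ref{prop:density} and Corollary \ref{cor:upper} give the only topological restrictions. The cone is prescribed in advance.

\begin{theorem}\label{thm:main}
Let $X$ be an infinite-dimensional separable Banach space and $\cC\subset X$ a closed convex cone with a bounded base. Let $M$ be a nonempty compact metric space and $P\subset M$. The following statements are equivalent.
\begin{itemize}
\item[(i)] There are a weakly compact set $A\subset X$ and a homeomorphism of $M$ onto $\Min(A,\cC)$ that maps $P$ onto $\GHe(A,\cC)$.
\item[(ii)] Statement \textup{(i)} holds with a norm compact set $A$ such that $A=\Min(A,\cC)$.
\item[(iii)] The set $P$ is dense in $M$ and $\cC$-admissible.
\end{itemize}
\end{theorem}

The proof rests on the following embedding result, in which no cone appears. It forces the direction $z_n$ to be a limit of chord directions at every point of $U_n\setminus P$. At the same time it keeps each chord close to one of the hyperplanes $\ker g_n$, the more so the larger $\|g_n\|$ is.

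\begin{proposition}\label{prop:embedding}
Let $X$ be infinite-dimensional and $P$ a dense subset of a nonempty compact metric space $M$. For $n\ge0$, let $U_n\subset M$ be open, $g_n\in X^*$ and $z_n\in\ker g_n$, with $U_0=M$. Then there is a continuous injection $\Phi\colon M\to X$ with the following properties.
\begin{itemize}
\item[(a)] If $t\in U_n\setminus P$, then $z_n\in\overline{\cone}(\Phi(M)-\Phi(t))$.
\item[(b)] For all $s,t\in M$ there is $n\ge0$ with $s,t\in U_n$ and $|g_n(\Phi(s)-\Phi(t))|\le\|\Phi(s)-\Phi(t)\|$.
\end{itemize}
\end{proposition}

We obtain $\Phi$ as a limit of maps of finite rank, by which we mean continuous maps with values in a finite-dimensional subspace. Each step has two parts. First we add small, rapidly turning spirals, a device borrowed from Nash \cite{Nash}, which make the short chords almost parallel to $\ker g_n$. Then we raise small steep peaks in the direction $z_n$, with summits in $P$.

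We may assume that $M$ has diameter at most $1$. When a pair $(s,t)\in M^2$ is understood, $\Delta\Phi$ stands for $\Phi(s)-\Phi(t)$, and likewise for other maps.

\begin{lemma}\label{lem:step}
Let $X$, $M$ and $P$ be as above, and let $\Phi\colon M\to X$ have finite rank. Let $N\subset P$ be nonempty and compact, let $F\subset U\subset M$ with $F$ closed and $U$ open, and let $q\in M$. Let $H\subset X^*$ be finite, $g\in H$, $z\in\ker g$ and $0<\epsilon<1$. Then there are a map $\Phi'=\Phi+\Psi$ of finite rank and a compact set $N'$ with $N\subset N'\subset P$ such that the following statements hold.
\begin{itemize}
\item[(i)] $\|\Psi(t)\|\le\epsilon$ and $\|\Psi(t)-\Psi(p)\|\le\epsilon\,d(t,p)$ for all $t\in M$ and $p\in N$.
\item[(ii)] For each $t\in F\setminus N'$ there are $p\in N'$ and $\lambda\ge d(t,p)>0$ with $\|\Phi'(p)-\Phi'(t)-\lambda z\|\le\epsilon\lambda$.
\item[(iii)] If $d(s,q)\ne d(t,q)$, then $\Phi'(s)\ne\Phi'(t)$.
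\item[(iv)] Every pair $(s,t)\in M^2$ satisfies at least one of the conditions
\begin{align}
&s,t\in U\quad\text{and}\quad\|\Delta\Phi\|+|g(\Delta\Phi')|\le\epsilon\|\Delta\Phi'\|,\label{eq:near}\\
&\|\Delta\Phi\|\le(1+\epsilon)\|\Delta\Phi'\|\quad\text{and}\quad\max_{h\in H}|h(\Delta\Psi)|\le\epsilon\|\Delta\Phi'\|.\label{eq:far}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
Put $\eta:=\epsilon/4$, $O:=U\setminus N$ and $\rho(t):=d(t,M\setminus O)\in[0,1]$. Let $E$ be a subspace of finite dimension $m\ge1$ that contains $\Phi(M)$ and $z$. Let $\phi_1,\dots,\phi_m$ be the coordinates of $\Phi$ in a basis of $E$. Choose a subspace $Y\subset\bigcap_{h\in H}\ker h$ of finite codimension that satisfies \eqref{eq:mazur}.

\emph{The spirals.} Let $\chi\colon\R\to[0,1]$ be continuous, equal to $1$ on $[\frac12,2]$ and to $0$ outside $(\frac14,4)$. For a parameter $\omega>0$, define continuous complex functions on $M$ by
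\[
\zeta_{\nu,j}(t):=\sum_{\substack{k\ge0\\ k\equiv j\ (\mathrm{mod}\ 4)}}2^{-k}\chi(2^k\rho(t))\exp\big(\mathrm i\,2^k\omega\phi_\nu(t)\big),\qquad1\le\nu\le m,\quad0\le j\le3.
\]
At each point at most one term of each sum is nonzero, and $|\zeta_{\nu,j}|\le4\rho$. Give $\R^2\times\mathbb C^{4m}$ the maximum norm. Since $Y$ is infinite-dimensional, we can fix an injective real-linear map $T\colon\R^2\times\mathbb C^{4m}\to Y$ with $\|T\|\le\epsilon/8$. Put
\[
\Theta(t):=T\big(d(t,q),\rho(t),(\zeta_{\nu,j}(t))_{\nu,j}\big),\qquad\widetilde\Phi:=\Phi+\Theta.
\]
Whatever the value of $\omega$, we have
\begin{equation}\label{eq:theta}
\|\Theta(t)\|\le\epsilon/2,\qquad\|\Theta(t)-\Theta(p)\|\le\epsilon\,d(t,p)/2\qquad(t\in M,\ p\in N).
\end{equation}

Let $W$ be the set of pairs $(s,t)$ for which some $k\ge0$ satisfies
\[
2^k\rho(s),\,2^k\rho(t)\in(\tfrac12,2)\qquad\text{and}\qquad2^k\omega\max_\nu|\Delta\phi_\nu|<1.
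\]
It is an open symmetric subset of $O\times O$. For such a pair and $j\equiv k\pmod 4$ we have $|\Delta\zeta_{\nu,j}|\ge\frac\omega2|\Delta\phi_\nu|$, because $|e^{\mathrm i\theta}-1|\ge|\theta|/2$ for $|\theta|\le1$. As $T$ is bounded below, we can fix $\omega$ so large that
\begin{equation}\label{eq:rough}
3(1+\|g\|)\|\Delta\Phi\|\le\epsilon\|\Delta\Theta\|\qquad\text{on }W.
\end{equation}

If $t\in O$ and $\Delta\widetilde\Phi=0$, then $\Delta\Phi=0$ and $\Delta\rho=0$, by \eqref{eq:mazur} and the injectivity of $T$. In that case $(s,t)\in W$. By compactness,
\[
\beta_k:=\inf\{\|\Delta\widetilde\Phi\|\colon(s,t)\notin W,\ \rho(t)\ge2^{-k-2}\}>0\qquad(k\ge0),
\]
where $\inf\emptyset=+\infty$.

\emph{The peaks.} The metric $D(s,t):=d(s,t)+\|\Delta\widetilde\Phi\|/\epsilon$ induces the topology of $M$. Choose $0<\kappa\le1$ with $\kappa\|z\|(1+\max_{h\in H}\|h\|)\le\eta$, and put
\[
r_k:=\kappa\min\{2^{-k-3},\beta_k\},\qquad S_k:=\{t\in F\colon2^{-k-1}\le\rho(t)\le2^{-k}\}.
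\]
Since $P$ is dense, there is a finite set $Q_k\subset P$ such that the open $D$-balls of radius $r_k$ centred at its points cover $S_k$ and each of them meets $S_k$. Let $N':=N\cup\bigcup_kQ_k$. A limit of points $p_i\in Q_{k_i}$ with $k_i\to\infty$ lies in $F\cap\{\rho=0\}$, which is contained in $N$. Hence $N'$ is compact. Define
\[
\psi(t):=\max\big(\{0\}\cup\{r_k-D(t,p)\colon k\ge0,\ p\in Q_k\}\big).
\]
The maximum exists because $r_k\to0$, and $\psi$ is $1$-Lipschitz for $D$.

Suppose that $\psi(t)=r_k-D(t,p)>0$ with $p\in Q_k$. Then $d(t,S_k)<2r_k\le2^{-k-2}$, so $\rho(t)\ge2^{-k-2}$. Since $\psi(t)\le r_k$, we get $\psi(t)\le\kappa\rho(t)$, and also $\psi(t)\le\kappa\|\Delta\widetilde\Phi\|$ whenever $(s,t)\notin W$. As $W$ is symmetric and $\psi\ge0$, it follows that
\begin{equation}\label{eq:psi}
0\le\psi\le\kappa\rho\ \text{ on }M,\qquad|\Delta\psi|\le\kappa\|\Delta\widetilde\Phi\|\ \text{ outside }W.
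\end{equation}
We set $\Psi:=\Theta+\psi z$, so that $\Phi'=\widetilde\Phi+\psi z$.

\emph{Verification.} Statement (i) follows from \eqref{eq:theta} and \eqref{eq:psi}, since $\rho(t)\le d(t,p)$ for $p\in N$.

If $t\in F\setminus N'$, then $t\in O$, so $t$ lies in one of the sets $S_k$ and $\psi(t)>0$. Choose $k$ and $p\in Q_k$ at which the maximum defining $\psi(t)$ is attained. As $\psi(p)\ge r_k$, the number $\lambda:=\psi(p)-\psi(t)$ satisfies $\lambda\ge D(t,p)\ge d(t,p)>0$. Moreover,
\[
\|\Phi'(p)-\Phi'(t)-\lambda z\|=\|\widetilde\Phi(p)-\widetilde\Phi(t)\|\le\epsilon D(t,p)\le\epsilon\lambda.
\]
This is (ii).

For every pair, $\Delta\Phi'-\Delta\Theta\in E$ and $\Delta\Theta\in Y$, so $\|\Delta\Theta\|\le3\|\Delta\Phi'\|$. This gives (iii). Together with \eqref{eq:rough} and the identity $g(\Delta\Phi')=g(\Delta\Phi)$, it also gives \eqref{eq:near} on $W$.

Outside $W$, \eqref{eq:psi} yields $\|\Delta\Phi'\|\ge(1-\eta)\|\Delta\widetilde\Phi\|$. Hence, by \eqref{eq:mazur} and the choice of $\kappa$,
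\[
\|\Delta\Phi\|\le\frac{1+\eta}{1-\eta}\|\Delta\Phi'\|,\qquad|h(\Delta\Psi)|=|h(z)|\,|\Delta\psi|\le\frac{\eta}{1-\eta}\|\Delta\Phi'\|\quad(h\in H).
\]
Since $\eta=\epsilon/4$, these inequalities imply \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embedding}]
Write each $U_n$ as an increasing union of closed sets, and arrange all of them in one sequence. This gives indices $n_l$ and closed sets $F_l\subset U_{n_l}$, $l\ge1$, such that whenever $t\in U_n$ there are infinitely many $l$ with $n_l=n$ and $t\in F_l$. Let $(q_l)$ be dense in $M$, and put $\epsilon_l:=2^{-l-2}$. Then $\prod_l(1+\epsilon_l)<2$.

Start with $\Phi_0:=0$ and a singleton $N_0\subset P$. Obtain $(\Phi_l,N_l)$ from $(\Phi_{l-1},N_{l-1})$ by Lemma \ref{lem:step}, applied to $F_l$, $U_{n_l}$, $q_l$, $g_{n_l}$, $z_{n_l}$, $\epsilon_l$ and $H=\{g_0,g_{n_1},\dots,g_{n_l}\}$. By (i) of the lemma, $\Phi_l$ converges uniformly to a continuous map $\Phi$. Both alternatives in (iv) imply $\|\Delta\Phi_{l-1}\|\le(1+\epsilon_l)\|\Delta\Phi_l\|$, so $\|\Delta\Phi_l\|\le2\|\Delta\Phi\|$ for all $l$. By (iii), $\Phi$ is injective.

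(a) Let $t\in U_n\setminus P$, and take $l$ with $n_l=n$ and $t\in F_l$. Since $t\notin N_l$, statement (ii) of the lemma provides $p\in N_l$ and $\lambda\ge d(t,p)>0$. Applying (i) at all later steps, we get
\[
\|\Phi(p)-\Phi(t)-\lambda z_n\|\le\epsilon_l\lambda+\sum_{j>l}\epsilon_j\,d(t,p)\le2\epsilon_l\lambda.
\]
Divide by $\lambda$ and recall that $l$ can be taken arbitrarily large.

(b) We may assume that $s\ne t$. Put $\theta_l:=\prod_{j=1}^l(1+\epsilon_j)-1<1$, so that $\theta_l=(1+\epsilon_l)\theta_{l-1}+\epsilon_l$. We define indices $i_l\in\{0,n_1,\dots,n_l\}$ such that
\[
s,t\in U_{i_l}\qquad\text{and}\qquad|g_{i_l}(\Delta\Phi_l)|\le\theta_l\|\Delta\Phi_l\|.
\]
Take $i_0:=0$. If \eqref{eq:near} holds at step $l$, take $i_l:=n_l$. Otherwise \eqref{eq:far} holds, and $i_l:=i_{l-1}$ works, because
\[
|g_{i_{l-1}}(\Delta\Phi_l)|\le\theta_{l-1}\|\Delta\Phi_{l-1}\|+\epsilon_l\|\Delta\Phi_l\|\le\theta_l\|\Delta\Phi_l\|.
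\]
Condition \eqref{eq:near} implies $\|\Delta\Phi_{l-1}\|\le\epsilon_l\|\Delta\Phi_l\|$. This fails for large $l$, since $\Delta\Phi_l\to\Delta\Phi\ne0$. So $i_l$ is eventually constant, and (b) follows by passing to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Clearly (ii) implies (i). Proposition \ref{prop:density} and Corollary \ref{cor:upper} show that (i) implies (iii).

Assume (iii), and take $U_n$, $g_n$, $b_n$ ($n\ge1$) from Lemma \ref{lem:code}. Since $g_n\ne0$, we can choose $0<\tau_n<1$ so small that $f_n:=g_n+\tau_nf_0$ satisfies $d(b_n,\ker f_n)=\tau_n/\|f_n\|<1/n$. Pick $z_n\in\ker f_n$ with $\|z_n-b_n\|<1/n$. Put $U_0:=M$, $z_0:=0$, and $\alpha_n:=\mu(f_n)/2\in(0,1]$ for $n\ge0$. Then
\begin{equation}\label{eq:BP}
f_n(c)-\alpha_n\|c\|\ge f_n(c)/2>0\qquad(c\in\cC\setminus\{0\},\ n\ge0).
\end{equation}
Apply Proposition \ref{prop:embedding} to the sets $U_n$, the functionals $f_n/\alpha_n$ and the vectors $z_n$. The map $-\Phi$ is a homeomorphism of $M$ onto the compact set $A:=-\Phi(M)$.

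Fix $t\in M$ and let $x:=-\Phi(t)$, so that $x-A=\Phi(M)-\Phi(t)$. By (b), each $v\in x-A$ satisfies $f_n(v)-\alpha_n\|v\|\le0$ for some $n$ with $t\in U_n$. In view of \eqref{eq:BP}, $x$ is efficient. Thus $A=\Min(A,\cC)$. Moreover, the function
\[
p_t(v):=\inf\{f_n(v)-\alpha_n\|v\|\colon n\ge0,\ t\in U_n\}
\]
is superlinear, $3$-Lipschitz, and nonpositive on $x-A$.

Suppose that $t\in P$. If $p_t(b)\le0$ for some $b\in B$, then \eqref{eq:BP} shows that $f_n(b)$, and hence $g_n(b)$, tends to $0$ along an infinite subset of $J(t)$. By the compactness of $\Gamma$, a subsequence of $(g_n)_{n\in J(t)}$ then converges to a functional that vanishes at $b$. This contradicts Lemma \ref{lem:code}(i). So $p_t>0$ on $B$, and $x$ is proper by Lemma \ref{lem:tests}(i).

Suppose that $t\notin P$. By (a), $z_n\in\overline{\cone}(x-A)$ for all $n\in J(t)$. By Lemma \ref{lem:code}(ii), a subsequence of these vectors converges to a point of $B$. Hence $x$ is not proper, by Lemma \ref{lem:tests}(ii).
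\end{proof}

Our first consequence concerns cones and sets that satisfy all the hypotheses of \cite[Theorem 4.11]{GM}. An arc is a homeomorphic image of $[0,1]$.

\begin{corollary}\label{cor:BP}
Let $X$ be an infinite-dimensional separable reflexive space and $\cC\subset X$ a Bishop--Phelps cone. For every dense coanalytic set $P\subset[0,1]$ there is an arc $A=\Min(A,\cC)$ with a parametrization that maps $P$ onto $\GHe(A,\cC)$. In particular, $\GHe(A,\cC)$ can be countable, and it can fail to be a Borel set.
\end{corollary}
\begin{proof}
Combine Example \ref{ex:types}(iii) with Theorem \ref{thm:main}. For the last sentence, take for $P$ the set of rationals of $[0,1]$, or its union with a coanalytic set that is not Borel.
\end{proof}

\begin{remark}
Nonconvexity is essential for the non-Borel example. Let $X$ be reflexive and $A$ closed and convex. By separation, the proper points of $A$ are the minimizers on $A$ of the functionals in $\Gamma^\#$. Here $\Gamma^\#$ is the union of the compact sets $\{g\in\Gamma\colon\inf_Bg\ge1/k\}$, and each of them yields a closed set of minimizers. So $\GHe(A,\cC)$ is an $F_\sigma$ set.
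\end{remark}

The second consequence identifies the cones for which the proper points can be obtained exactly from a Polish family of scalar problems.

\begin{corollary}\label{cor:scalar}
Let $X$ be an infinite-dimensional separable Banach space and $\cC\subset X$ a closed convex cone with a bounded base. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\Gamma^\#$ is a $G_\delta$ subset of $\Gamma$.
\item[(ii)] $\GHe(A,\cC)$ is an $F_{\sigma\delta}$ subset of $X$ for every weakly compact set $A$.
\item[(iii)] $\GHe(A,\cC)$ is a Borel set for every arc $A$.
\item[(iv)] There are a Polish space $\Lambda$ and a continuous function $\varphi\colon\Lambda\times X\to\R$ such that, for every $A\subset X$,
\[
\GHe(A,\cC)=\bigcup_{\lambda\in\Lambda}\operatorname*{arg\,min}_{a\in A}\varphi(\lambda,a).
\]
\item[(v)] Statement \textup{(iv)} holds with $A$ restricted to arcs.
\end{itemize}
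\end{corollary}
\begin{proof}
Proposition \ref{prop:density} and Corollary \ref{cor:upper} give (i)$\Rightarrow$(ii). The implications (ii)$\Rightarrow$(iii) and (iv)$\Rightarrow$(v) are trivial. Theorem \ref{thm:main}, applied to a dense coanalytic subset of $[0,1]$ that is not Borel, gives (iii)$\Rightarrow$(i).

(i)$\Rightarrow$(iv) Let $\Lambda$ be the Polish space of pairs $(G,y)$, where $G\subset\Gamma^\#$ is nonempty and compact and $y\in X$. Put $p_G(v):=\min_{g\in G}g(v)$ and $\varphi((G,y),a):=-p_G(y-a)$. This function is continuous. If $x$ minimizes it on $A$, then $p_G(x-a)\le p_G(y-a)-p_G(y-x)\le0$ for all $a\in A$, so $x$ is proper by Lemma \ref{lem:tests}(i). Conversely, by Theorem \ref{thm:selection}, a proper point $x$ is a minimizer for the parameter $(G(x)\cup\{f_0\},x)$.

(v)$\Rightarrow$(iii) For an arc $A$, the union in (iv) is the projection of a closed subset of $\Lambda\times A$. So $\GHe(A,\cC)$ is analytic. It is also coanalytic by Corollary \ref{cor:upper}, and hence Borel.
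\end{proof}

The spirals use infinitely many dimensions. For arcs and two criteria, staircases can take their place. The cone below is a Bishop--Phelps cone for the Euclidean norm, and it is a rotation of the cone of \cite[Example 4.3]{GM}.

\begin{theorem}\label{thm:plane}
Let $X=\R^2$, $\cC=\R^2_+$ and $P\subset[0,1]$. There is an arc $A=\Min(A,\cC)$ with a parametrization that maps $P$ onto $\GHe(A,\cC)$ if and only if $P$ is a dense $F_\sigma$ set.
\end{theorem}
\begin{proof}
Necessity follows from Proposition \ref{prop:density} and Corollary \ref{cor:upper}. Conversely, let $P=\bigcup_{n\ge1}P_n$ be dense, with each $P_n$ closed. We construct increasing homeomorphisms $u_n,v_n$ of $[0,1]$ and an increasing sequence of compact sets $N_n\subset P$. We start from $u_0=v_0=\mathrm{id}$ and a singleton $N_0$. With
\[
R_n(s,t):=\frac{u_n(s)-u_n(t)}{v_n(s)-v_n(t)}\qquad(s\ne t),
\]
we require for $n\ge1$ that $P_n\subset N_n$ and that the following hold.
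\begin{itemize}
\item[(a)] For each $t$, the function $R_n(\cdot,t)$ is bounded and bounded away from $0$.
\item[(b)] $|w_n(t)-w_{n-1}(t)|\le2^{-n-1}|w_{n-1}(t)-w_{n-1}(p)|$ for $w\in\{u,v\}$, $t\in[0,1]$ and $p\in N_{n-1}$.
\item[(c)] For each $t\notin N_n$ there is $p\in N_n$ such that either $p>t$ and $R_n(p,t)\ge n$, or $p<t$ and $R_n(p,t)\le1/n$.
\end{itemize}

For the step $n$, divide $[0,1]\setminus N_{n-1}$ into nonoverlapping nondegenerate compact intervals $I=[a,b]$ that form a locally finite family in this set. Take them so short that, for $w\in\{u,v\}$, the length of $w_{n-1}(I)$ is at most $2^{-n-1}d(w_{n-1}(I),w_{n-1}(N_{n-1}))$. Pick $p_I\in P\cap(a,b)$. Let $w_n$ agree with $w_{n-1}$ on $N_{n-1}$ and at the endpoints of each $I$, and let it be affine and strictly increasing on $[a,p_I]$ and on $[p_I,b]$. Choose $u_n(p_I)$ so close to $u_{n-1}(b)$, and $v_n(p_I)$ so close to $v_{n-1}(a)$, that $R_n(p_I,a)\ge n$ and $R_n(p_I,b)\le1/n$. Let $N_n$ consist of $N_{n-1}\cup P_n$ and the points $p_I$. It is compact, since the points $p_I$ accumulate only in $N_{n-1}$.

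As $w_n$ maps each $I$ increasingly onto $w_{n-1}(I)$, it is an increasing homeomorphism and (b) holds. Property (c) holds by construction. For $t\in N_{n-1}$, property (a) follows from (b) and induction. Near any other $t$, the functions $u_n,v_n$ are piecewise affine with finitely many positive slopes, and away from $t$ the function $R_n(\cdot,t)$ is continuous and positive. So (a) holds there too.

By (b), $u_n$ and $v_n$ converge uniformly to continuous functions $u$ and $v$, and
\[
\frac12\le\frac{w(t)-w(p)}{w_n(t)-w_n(p)}\le2\qquad(w\in\{u,v\},\ p\in N_n,\ t\ne p).
\]
Since $\bigcup_nN_n=P$ is dense, $u$ and $v$ are strictly increasing. The corresponding ratio $R$ satisfies $\frac14\le R(p,t)/R_n(p,t)\le4$ for $p\in N_n$. Put $\Phi:=(u,-v)$ and $A:=-\Phi([0,1])$. Every point of this arc is efficient.

If $t\in P$, then (a) gives $K\ge1$ with $1/K\le R(\cdot,t)\le K$. The function $(y_1,y_2)\mapsto\min\{y_1+Ky_2,\,Ky_1+y_2\}$ is then nonpositive on $\Phi([0,1])-\Phi(t)$, so $-\Phi(t)$ is proper by Lemma \ref{lem:tests}(i). If $t\notin P$, then (c) applies for every $n$ and shows that $\overline{\cone}(\Phi([0,1])-\Phi(t))$ contains $(1,0)$ or $(0,1)$. By Lemma \ref{lem:tests}(ii), $-\Phi(t)$ is not proper.
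\end{proof}

The efficient set of a weakly compact set need not be compact. Proposition \ref{prop:density} and Corollary \ref{cor:upper} cover that case, but our constructions do not, and this leaves a natural question.

\begin{problem}
Let $\cC$ be a Bishop--Phelps cone in $\ell_2$, $M$ a noncompact Polish space and $P\subset M$ a dense coanalytic set. Is $(M,P)$ homeomorphic to $(\Min(A,\cC),\GHe(A,\cC))$ for some weakly compact set $A$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{ABB} K. J. Arrow, E. W. Barankin and D. Blackwell, Admissible points of convex sets, in \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953, 87--91.

\bibitem{BP} E. Bishop and R. R. Phelps, The support functionals of a convex set, \emph{Proc. Sympos. Pure Math.} 7 (1963), 27--35.

\bibitem{BZ} J. M. Borwein and D. Zhuang, Super efficiency in vector optimization, \emph{Trans. Amer. Math. Soc.} 338 (1993), 105--122.

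\bibitem{CCK} G. Choquet, H. Corson and V. Klee, Exposed points of convex sets, \emph{Pacific J. Math.} 17 (1966), 33--43.

\bibitem{DDM} A. Daniilidis, C. A. De Bernardi and E. Miglierina, ABB theorems: results and limitations in infinite dimensions, \emph{J. Optim. Theory Appl.} 207 (2025), Article 38.

\bibitem{GM} F. Garc\'ia-Casta\~no and M. A. Melguizo-Padial, Existence and density theorems of Henig global proper efficient points, arXiv:2401.10103 (2024).

\bibitem{GMP} F. Garc\'ia-Casta\~no, M. A. Melguizo-Padial and G. Parzanese, Sublinear scalarizations for proper and approximate proper efficient points in nonconvex vector optimization, \emph{Math. Methods Oper. Res.} 97 (2023), 367--382.

\bibitem{GTZ} A. G\"opfert, C. Tammer and C. Z\u{a}linescu, A new ABB theorem in normed vector spaces, \emph{Optimization} 53 (2004), 369--376.

\bibitem{GKST} C. G\"unther, B. Khazayel, R. Strugariu and C. Tammer, Bishop-Phelps type scalarization for vector optimization in real topological-linear spaces, arXiv:2410.10026 (2024).

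\bibitem{Henig} M. I. Henig, Proper efficiency with respect to cones, \emph{J. Optim. Theory Appl.} 36 (1982), 387--407.

\bibitem{Jahn} J. Jahn, A generalization of a theorem of Arrow, Barankin, and Blackwell, \emph{SIAM J. Control Optim.} 26 (1988), 999--1005.

\bibitem{JR} J. E. Jayne and C. A. Rogers, The extremal structure of convex sets, \emph{J. Funct. Anal.} 26 (1977), 251--288.

\bibitem{KM} R. Kasimbeyli and M. Mammadov, A generalization of a theorem of Arrow, Barankin and Blackwell to a nonconvex case, preprint, Optimization Online (2012).

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KLW} A. S. Kechris, A. Louveau and W. H. Woodin, The structure of $\sigma$-ideals of compact sets, \emph{Trans. Amer. Math. Soc.} 301 (1987), 263--288.

\bibitem{LP} J. Lindenstrauss and R. R. Phelps, Extreme point properties of convex bodies in reflexive Banach spaces, \emph{Israel J. Math.} 6 (1968), 39--48.

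\bibitem{Michael} E. Michael, Continuous selections I, \emph{Ann. of Math.} 63 (1956), 361--382.

\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{Petschke} M. Petschke, On a theorem of Arrow, Barankin, and Blackwell, \emph{SIAM J. Control Optim.} 28 (1990), 395--401.

\end{thebibliography}
\end{document}
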